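\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ve}{\varepsilon}
\newcommand{\cO}{\mathcal O}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1.}\ }

\title{\Large\textbf{Existence and Selection of Equilibria in a Debt Management Problem with Small Volatility}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A borrower with random income goes bankrupt when the debt-to-income ratio hits a given threshold, and risk-neutral lenders then recover a fraction $\theta\in\,]0,1[$ of their capital. For every volatility $\sigma>0$, this game is known to have at least one feedback equilibrium. Here the set of all equilibria is studied for small $\sigma$. Every limit as $\sigma\to0$ has at most one jump, whose position obeys an explicit condition involving the logarithmic mean of the bond prices on its two sides. Conversely, for almost every threshold and bankruptcy cost, this condition selects an odd number of profiles, and for all small $\sigma$ there is an equilibrium near each of them.

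If the mean growth rate of the income is zero, the limit is unique. If it is positive, there are examples where the number of equilibria tends to infinity as $\sigma\to0$. In an explicit range of parameters, for large bankruptcy cost, the limit has a discontinuous value function and differs from the known deterministic equilibrium.
\end{abstract}

\section{Introduction}

This paper deals with a game between a borrower and a competitive pool of risk-neutral lenders. The borrower's income is a geometric Brownian motion with growth rate $\mu\ge0$ and volatility $\sigma$. Bonds pay interest at rate $r>\mu$ and mature at rate $\lambda\ge0$. If the debt-to-income ratio $x$ hits a threshold $x^*$, the borrower goes bankrupt at a cost $B$, and the lenders recover a fraction $\theta$ of their capital. The bond price $p(x)$ depends on the repayment strategy, which in turn depends on the price. An equilibrium is thus described by a boundary value problem for $p$ and for the borrower's value function $V$.

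This variant of a model by Nu\~no and Thomas \cite{NT} was analyzed by Bressan, Marigonda, Nguyen and Palladino \cite{BMNP}. Their main theorem gives at least one equilibrium whenever $\sigma>0$ and $\theta>0$. It rests on a fixed point argument, which does not tell how many equilibria there are. For $\sigma=0$, by a separate construction, they obtain an equilibrium with a continuous value function.

Existence results were later proved for models with currency devaluation \cite{CGN,MN1,MN2}. In that setting, which is not treated here, the passage to the limit $\sigma\to0$ is stated as an open problem in \cite{MN2}. The closest earlier work on this limit is by Bressan and Jiang \cite{BJ}. For a model with an instantaneous bankruptcy risk they show, under suitable assumptions, that a possibly discontinuous limit can be interpreted as an equilibrium of a deterministic game. To our knowledge, these papers neither determine which deterministic profiles are limits, nor produce more than one stochastic equilibrium.

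We address both questions for the model in \cite{BMNP}, keeping its assumptions on the cost function and taking $0<\theta<1$. The results are the following.
\begin{itemize}
\item As $\sigma\to0$, every limit of equilibria has a safe region $[0,z[$ where $p=1$, followed by a region where it solves the deterministic equations. If $0<z<x^*$, the right limits $V_+,p_+$ at $z$ satisfy
\begin{equation}\label{rule}
\min\left\{V_+-W(z),\ \ 1-\Big(r+\lambda-(\lambda+\mu)\frac{1-p_+}{\ln(1/p_+)}\Big)z\right\}=0 .
\end{equation}
Here $W(z)$ is the cost of holding the debt at $z$ forever, and the fraction is read as $1$ if $p_+=1$. The second entry in \eqref{rule} has no counterpart in the deterministic construction of \cite{BMNP}.

\item For almost every $(x^*,B)$ this description is exact. Together with its versions for $z=0$ and $z=x^*$, it selects a finite, odd number of profiles. For all small $\sigma>0$ there is an equilibrium close to each of them.

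\item If $\mu=0$, there is just one limit. If $\mu>0$, for every admissible cost function there are data with at least three equilibria for small $\sigma$. For a suitable cost function and suitable data, their number tends to infinity as $\sigma\to0$.

\item If $\lambda+\mu>0$, $\theta x^*<1/(r-\mu)\le x^*$, and $B$ is large, all equilibria converge to the same limit, and its value function has a jump. Hence they do not converge to the deterministic equilibrium of \cite{BMNP}.
\end{itemize}

Section~2 recalls the equations. In Section~3 we define the limit profiles and state the main theorem. Section~4 shows that no other limits occur, and Section~5 constructs equilibria near the profiles. Section~6 treats generic data and contains the examples.

Multiple equilibria in other models of sovereign debt are discussed in \cite{AA,C,LW}, and the selection of equilibria by small shocks in \cite{FP}. Two classical tools are adapted below: Tikhonov's theorem on singular perturbations \cite{T}, and the derivation of jump conditions from a viscous conservation law \cite{D}.

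\section{The stochastic model}

Throughout the paper $r>\mu\ge0$, $\lambda\ge0$, $x^*>0$, $B>0$, and $0<\theta<1$. Let $u\in[0,1[$ be the share of income spent on the debt. In the model of \cite{BMNP},
\[
dx=\Big[\Big(\frac{r+\lambda}{p(x)}-\lambda-\mu+\sigma^2\Big)x-\frac{u}{p(x)}\Big]dt-\sigma x\,d\mathcal W,
\]
where $\mathcal W$ is a Brownian motion. Calling $T_b$ the hitting time of $x^*$, the value function and the bond price are
\[
V=\inf_u E\Big[\int_0^{T_b}e^{-rt}L(u)\,dt+e^{-rT_b}B\Big],\qquad p=1-(1-\theta)E\big[e^{-(r+\lambda)T_b}\big],
\]
the second expectation being taken under the optimal control. The standing assumption on the running cost is

\medskip\noindent
\textbf{(A)} \emph{$L\in\mathcal C^2([0,1[)$, $L(0)=0$, $L'>0$ and $L''>0$ on $[0,1[$, and $L(u)\to+\infty$ as $u\to1$.}
\medskip

We set $L(u)=+\infty$ for $u\ge1$ and write
\[
\Lambda\doteq r+\lambda,\qquad k\doteq\lambda+\mu,\qquad \rho\doteq r-\mu=\Lambda-k,\qquad \ve\doteq\sigma^2/2,\qquad q\doteq1-p .
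\]
The relation $q=1-p$ is also used with subscripts. In the absence of noise, the payment which keeps $x$ constant is
\[
m(x,p)\doteq(\Lambda-kp)x=(\rho+kq)x .
\]
Let $\ell(\eta)\doteq\max_{0\le u<1}\{u\eta-L(u)\}$. The maximizer $U(\eta)=\ell'(\eta)$ is locally Lipschitz and nondecreasing, and vanishes exactly for $\eta\le L'(0)$. For $\eta>0$ one has $0\le\ell(\eta)/\eta\le U(\eta)<1$, and $\ell(\eta)/\eta\to1$ as $\eta\to\infty$. The deterministic Hamiltonian
\[
H(x,\xi,p)\doteq m(x,p)\,\frac{\xi}{p}-\ell\Big(\frac\xi p\Big)
\]
is $\mathcal C^1$ and concave in $\xi$. For $x>0$, $0<p\le1$ and $u=U(\xi/p)$ it satisfies
\begin{equation}\label{Hid}
H_\xi=\frac{m-u}{p},\qquad H=\xi H_\xi+L(u),\qquad H_p=\frac{(u-\Lambda x)\xi}{p^2},\qquad \sup_\xi H=L(m).
\end{equation}
The system (2.15)--(2.16) of \cite{BMNP} can be written as
\begin{equation}\label{S}
\begin{cases}
\ve(x^2V')'=rV-H(x,V',p),\\[1mm]
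\ve(x^2q')'=\Lambda q-H_\xi(x,V',p)\,q',
\end{cases}
\end{equation}
\begin{equation}\label{BC}
V(0)=q(0)=0,\qquad V(x^*)=B,\qquad p(x^*)=\theta .
\end{equation}
By an \emph{equilibrium} we mean a solution of \eqref{S}--\eqref{BC} with $p>0$, continuous on $[0,x^*]$ and $\mathcal C^2$ on $]0,x^*]$. The corresponding feedback control is $u=U(V'/p)$. By \cite[Theorem~3.1]{BMNP}, under the above assumptions at least one equilibrium exists for every $\sigma>0$.

\begin{lemma}\label{l:mon}
Let $(V,p)$ be continuous on $[0,X]$ and solve \eqref{S} on $]0,X]$, with $p>0$ and $V(0)=q(0)=0$. Let $f$ be either $V$ or $q$. If $f(X)>0$, then $f>0$ and $f'>0$ on $]0,X]$.
\end{lemma}

\begin{proof}
Since $H(x,0,p)=0$, the function $f$ solves a linear equation $(\alpha_1f')'=\alpha_2f$ with positive continuous coefficients. It cannot have a negative minimum. It cannot vanish at an interior point either, because there $f'=0$ and hence $f\equiv0$. Thus $\alpha_1f'$ is increasing. It is positive at points arbitrarily close to $0$, hence everywhere.
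\end{proof}

The same linear equation shows that the inequalities $f,f'\ge0$ are preserved as $x$ increases.

\section{The limit profiles}

Consider the set
\[
\cO\doteq\big\{(x,V,p);\ x>0,\ V\ge0,\ 0<p\le1,\ rV<L(m(x,p))\big\}.
\]
On $\cO$, let $F(x,V,p)$ be the smallest root $\xi\ge0$ of $H(x,\xi,p)=rV$, and let $\beta\doteq H_\xi(x,F,p)$. This is the only root at which $H_\xi>0$. Hence $F$ is $\mathcal C^1$, while $\beta$ is positive and locally Lipschitz. Both functions extend continuously to the points where $rV=L(m)$, with $F=pL'(m)$ and $\beta=0$. As in \cite{BMNP}, we consider the reduced system
\begin{equation}\label{R}
V'=F(x,V,p),\qquad q'=\frac{\Lambda q}{\beta(x,V,p)} .
\end{equation}
Its solutions are always understood to have their graph in $\cO$. Since $H\le m\xi/p$ and $\beta\le m/p$, they satisfy
\begin{equation}\label{grow}
xV'\ge\frac{rp}{\Lambda-kp}\,V,\qquad xq'\ge\frac{\Lambda p}{\Lambda-kp}\,q .
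\end{equation}

\begin{lemma}\label{l:red}
Let $(V,p)$ solve \eqref{R} on $]y_1,y_2[\,\subset[a,A]$, where $a>0$. Assume $V\le\bar B$ and $p\ge p_{\min}>0$.
\begin{itemize}
\item[(i)] If $q>0$, then $(y_2,V(y_2-),p(y_2-))\in\cO$, so that the solution continues beyond $y_2$.
\item[(ii)] If $k>0$, then $V$ and $q$ have a modulus of continuity which depends only on $a,A,\bar B,p_{\min}$, and not on the solution.
\end{itemize}
\end{lemma}

\begin{proof}
The function $g\doteq m-L^{-1}(rV)$ is positive on $\cO$. On the compact set defined by the given bounds and by $g\ge0$, it vanishes exactly where $\beta$ does. Along a solution,
\[
g'=kxq'+\Big[\Lambda-kp-\frac{rF}{L'(L^{-1}(rV))}\Big].
\]
The bracket is continuous on this compact set, and equals $\Lambda q-\mu p$ where $g=0$.

If $q$ is bounded away from zero, then $g'>0$ whenever $g$ is small. Indeed, for $k>0$ the term $kx\Lambda q/\beta$ is then large, while $k=0$ implies $\mu=0$. Since $q$ increases, this proves (i).

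For (ii), note that $V'$ is bounded. Given $\gamma>0$, we have $g'\ge kaq'-C$ where $g<\gamma$, and $q'\le C_\gamma$ where $g\ge\gamma$. Integrating the derivative of $\min\{g,\gamma\}$ gives
\[
q(x+h)-q(x)\le\frac{\gamma+Ch}{ka}+C_\gamma h .
\]
Since $\gamma$ is arbitrary, (ii) follows.
\end{proof}

\subsection{Construction of the profiles}

The three building blocks $V_B$, $W$ and $S_z$ below are taken from \cite[Section~4]{BMNP}.

If $(x^*,B,\theta)\in\cO$, let $(V_B,p_B)$ be the backward solution of \eqref{R} from this point, with maximal interval $]x_\flat,x^*]$. On this interval $V_B$ and $q_B$ are positive and increasing. We extend them to $x_\flat$ by continuity. If $x_\flat>0$, then $rV_B=L(m)$ at $x_\flat$. If $x_\flat=0$, then \eqref{grow} gives $V_B(0)=q_B(0)=0$, and also $V_B(x)=o(x)$ when $\mu>0$. If $(x^*,B,\theta)\notin\cO$, we put $x_\flat\doteq x^*$ and $(V_B,p_B)(x^*)\doteq(B,\theta)$.

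Next, let $W(x)\doteq L(\rho x)/r$. For $0<z<1/\rho$, define $S_z$ on $]0,z]$ by
\[
S_z'=F(x,S_z,1),\qquad S_z(z)=W(z).
\]
To justify this, set $F(x,V,1)=L'(\rho x)=\frac r\rho W'(x)$ for $V\ge W(x)$. The right hand side is then continuous and nondecreasing in $V$. Hence the backward solution exists, is unique, and depends continuously on $z$. If $\mu=0$, then $S_z=W$. If $\mu>0$, then $S_z'>W'$ wherever $S_z\ge W$. Together with \eqref{grow} this yields
\begin{equation}\label{Sz}
0<S_z(x)<W(x),\qquad S_z(x)\le W(z)(x/z)^{r/\rho}\qquad\text{for }0<x<z .
\end{equation}
In both cases we set $S_z(0)=0$.

Let $M(p)\doteq(1-p)/\ln(1/p)$, with $M(1)\doteq1$, be the logarithmic mean of $p$ and $1$. It is strictly increasing, and $p\le M(p)\le1$. Define
\[
\Phi(z,V,p)\doteq\min\big\{V-W(z),\ 1-m(z,M(p))\big\},\qquad \varphi(z)\doteq\Phi(z,V_B(z),p_B(z)).
\]
The function $\varphi:[x_\flat,x^*]\to[-\infty,\infty[$ is continuous, and the second entry of the minimum defining it is strictly decreasing in $z$. Set
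\[
\cZ\doteq\big\{z\in[x_\flat,x^*];\ \ \varphi(z)=0,\ \text{ or }\ z=x^*\text{ and }\varphi(z)>0\big\}.
\]
If $x_\flat=0$, then $\varphi(x_\flat)=0$. If $x_\flat>0$, at this point we have $rV_B\ge L(m)$, and hence $\rho x_\flat\le m<1$. Therefore
\begin{equation}\label{phiflat}
\varphi(x_\flat)\ge0,\qquad\text{with strict inequality if }k>0\text{ and }p_B(x_\flat)<1 .
\end{equation}
In particular, $\cZ$ is not empty. To each $z\in\cZ$ we associate the profile
\[
(V^z,p^z)(x)\doteq\begin{cases}(S_z(x),\,1)&\text{if }0\le x<z,\\ (V_B(x),p_B(x))&\text{if }z\le x\le x^*.\end{cases}
\]
Convergence to $(V^z,p^z)$ will mean uniform convergence on compact subsets of $[0,x^*]\setminus\{z\}$. We say that $z$ is \emph{attained} if for all small $\sigma>0$ there are equilibria $(V_\sigma,p_\sigma)$ which converge to $(V^z,p^z)$ as $\sigma\to0$.

\begin{theorem}\label{main}
Let \textbf{(A)} hold, with $r>\mu\ge0$, $\lambda\ge0$, $0<\theta<1$ and $x^*,B>0$.
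\begin{itemize}
\item[(i)] Every sequence of equilibria with $\sigma_n\to0$ has a subsequence converging to $(V^z,p^z)$, for some $z\in\cZ$.
\item[(ii)] If $\mu=0$, then $\cZ$ consists of one point, which is attained.
\item[(iii)] If $\mu>0$, a point $z\in\cZ$ is attained in each of the following cases:
\begin{itemize}
\item[(a)] $z=0$;
\item[(b)] $x_\flat<z<x^*$, and $\varphi$ takes both signs in every neighborhood of $z$;
\item[(c)] $z=x^*$ and $\varphi(x^*)>0$.
\end{itemize}
\item[(iv)] If $\mu>0$ and $\cZ=\{0\}$, the equilibrium is unique for all small $\sigma>0$.
\item[(v)] Fix $L,r,\lambda,\mu,\theta$. For almost every $(x^*,B)$, the set $\cZ$ has a finite, odd number of points, and all of them are attained. In particular, there are then at least $\#\cZ$ equilibria for all small $\sigma>0$.
\end{itemize}
\end{theorem}

\section{The vanishing volatility limit}

In this section $(V_n,p_n)$ solves \eqref{S} with $\ve=\ve_n\to0$. We write
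\[
\xi_n\doteq V_n',\qquad w_n\doteq q_n',\qquad Y_n\doteq x^2\xi_n,\qquad \Omega_n\doteq\ve_nx^2w_n,
\]
\[
u_n\doteq U(\xi_n/p_n),\qquad b_n\doteq H_\xi(x,\xi_n,p_n),\qquad N_n\doteq rV_n-H(x,\xi_n,p_n).
\]
The system becomes
\begin{equation}\label{S2}
\ve_nY_n'=N_n=rV_n-L(u_n)-b_n\xi_n,\qquad \Omega_n'=\Lambda q_n-b_nw_n .
\end{equation}
The first lemma is a version of Tikhonov's theorem. We include a proof, because $H_\xi$ is only Lipschitz continuous.

\begin{lemma}\label{l:track}
Let $(\bar V,\bar p)$ solve \eqref{R} on $[y,X]$. At points $y_n\to y$, let the data $V_n,q_n,\xi_n,w_n$ be nonnegative, with $w_n(y_n)$ bounded and $(V_n,p_n,\xi_n)(y_n)\to(\bar V,\bar p,\bar V')(y)$. Then for large $n$ the solutions exist on $[y_n,X]$, and $w_n$ is uniformly bounded there. Moreover $(V_n,p_n,\xi_n)\to(\bar V,\bar p,\bar V')$ uniformly on $[y,X]\cap[y_n,X]$.
\end{lemma}

\begin{proof}
Take a compact neighborhood $\mathcal K$ of the graph of $(\bar V,\bar p)$, relative to $\cO$. Choose $c>0$ such that $H_\xi\ge c$ whenever $(x,V,p)\in\mathcal K$ and $|\xi-F|\le c$. Put $e_n\doteq\xi_n-F(x,V_n,p_n)$. We work on the largest subinterval of $[y_n,X]$ starting at $y_n$ on which $(x,V_n,p_n)\in\mathcal K$ and $|e_n|\le c$.

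The inequality $\ve_n(x^2w_n)'\le\Lambda-cw_n$ gives a uniform bound on $w_n$. Hence $F(x,V_n,p_n)$ and $\beta_n\doteq\beta(x,V_n,p_n)$ are uniformly Lipschitz in $x$. The first equation reads $\ve_nx^2e_n'=-\tilde b_ne_n+O(\ve_n)$ with $\tilde b_n\ge c$, so $e_n\to0$ uniformly. Therefore
\[
V_n'=F(x,V_n,p_n)+o(1),\qquad q_n'=\frac{\Lambda q_n}{\beta_n}-\frac{\ve_n(x^2w_n)'}{\beta_n}+o(1).
\]
After an integration by parts, the integral of $\ve_n(x^2w_n)'/\beta_n$ over any subinterval is $O(\ve_n)$. Gronwall's lemma now gives the uniform convergence. In particular, for large $n$ our interval reaches $X$.
\end{proof}

\begin{proposition}\label{p:lim}
Let $(V_n,p_n)$ be continuous on $[0,X]$ and solve \eqref{S} on $]0,X]$. Assume that $V_n,q_n$ are nondecreasing and vanish at $0$, that $V_n\le\bar B$ and $p_n\ge p_{\min}>0$, and that $(V_n,p_n)\to(V,p)$ pointwise. Let $z\doteq\sup\{x\in[0,X];\ q(x)=0\}$.
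\begin{itemize}
\item[(a)] If $\mu>0$, then $V<W$ on $]0,z[$.
\end{itemize}
If $q(X)>0$, the following also hold, for any $\mu\ge0$.
\begin{itemize}
\item[(b)] If $z>0$, then $\rho z<1$ and $V=S_z$ on $[0,z[$.
\item[(c)] The pair $(V,p)$ solves \eqref{R} on $]z,X]$. Along a subsequence, on compact subsets of $]z,X]$, $\xi_n\to V'$ uniformly and $w_n$ is bounded.
\item[(d)] If $0<z<X$, then $\Phi(z,V(z+),p(z+))=0$. If $z=X$, then $\Phi(X,V(X),p(X))\ge0$.
\end{itemize}
\end{proposition}

\begin{proof}
We pass to subsequences without relabeling.

\step{1} The functions $b_n$ are uniformly bounded, while $\xi_n,w_n$ are bounded in $L^1$. By \eqref{S2}, the total variation of $\Omega_n$ is bounded. Since $w_n\le1/X$ at some point, it follows that
\begin{equation}\label{Om}
0\le\Omega_n\le C_0 .
\end{equation}
For $x$ in a compact interval $J\subset\,]0,X]$, consider
\[
G(x,Y,V,p)\doteq\int_0^Ye^{-s}\big[rV-H(x,s/x^2,p)\big]\,ds .
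\]
This function and its derivatives in $x,V,p$ are bounded, uniformly for $Y\ge0$. Hence
\[
\frac d{dx}G(x,Y_n,V_n,p_n)=\ve_n^{-1}e^{-Y_n}N_n^2+O(1+\xi_n+w_n),
\]
and $\int_Je^{-Y_n}N_n^2\,dx=O(\ve_n)$. As $Y_n$ is bounded in $L^1$, we find that $N_n\to0$ in measure. We may assume that $N_n\to0$ a.e.\ on $]0,X[$.

\step{2} Suppose that a compact interval $J\subset\,]0,X[$ satisfies
\begin{equation}\label{good}
\limsup_{n\to\infty}\int_J\max\{b_n,0\}\,dx>0 .
\end{equation}
Then, for some $c>0$, we have $b_n\ge c$ on subsets of $J$ of measure at least $c$. By step 1, these subsets contain points $y_n$ at which $\xi_n,w_n$ are bounded and $N_n\to0$. Let $(y,V_0,p_0,\xi_0)$ be the limit of $(x,V_n,p_n,\xi_n)$ at these points. Then $H(y,\xi_0,p_0)=rV_0$ and $H_\xi(y,\xi_0,p_0)>0$. Thus $(y,V_0,p_0)\in\cO$ and $\xi_0=F(y,V_0,p_0)$.

Lemma~\ref{l:track} now applies. On $]y,X]$, the pair $(V,p)$ coincides with the forward solution of \eqref{R} from $(y,V_0,p_0)$, as long as the latter exists.

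\step{3} Let $J\subset\,]z,X[$, so that $q_n$ is bounded away from zero on $J$. Integrating the derivative of $\ve_n/(1+x^2w_n)$ gives
\[
\int_J\frac{b_nw_n}{(1+x^2w_n)^2}\,dx\ \ge\ \int_J\frac{\Lambda q_n}{(1+x^2w_n)^2}\,dx-\ve_n .
\]
On at least half of $J$ we have $w_n\le2/|J|$. Hence the right hand side is bounded below by a positive constant, and \eqref{good} holds. By Lemma~\ref{l:red}(i), the forward solution found in step 2 reaches $X$. Since $J$ can be taken arbitrarily close to $z$, a diagonal argument proves (c).

\step{4} On $]0,z[$ we have $p=1$. By step 1 and \eqref{Hid}, $V\le W$ a.e.\ on this interval, hence everywhere on it by monotonicity. For a.e.\ $x$, every finite limit point of $\xi_n(x)$ is a root of $H(x,\cdot,1)=rV(x)$. Fatou's lemma yields
\begin{equation}\label{fatou}
V(y_2)-V(y_1)\ge\int_{y_1}^{y_2}F(x,V(x),1)\,dx,\qquad0<y_1<y_2<z .
\end{equation}
Suppose now that $0<y_2<\min\{z,1/\rho\}$ and
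\begin{equation}\label{below}
V(y_2)<\frac r\rho W(y_2)=\int_0^{y_2}L'(\rho x)\,dx .
\end{equation}
Then \eqref{good} holds for some $J\subset\,]0,y_2]$. Otherwise, along a subsequence, $\limsup b_n\le0$ and hence $\liminf\xi_n\ge L'(\rho x)$ a.e.\ on $]0,y_2[$. By Fatou's lemma this contradicts \eqref{below}. Step 2 thus provides a forward solution with $p\equiv1$, starting at some $y\le y_2$. It can only cease to exist by meeting the graph of $W$.

Let $\mu>0$. Then \eqref{below} holds for all small $y_2$. The forward solution cannot meet $W$ at a point $z'<z$. Indeed, we would have $F(x,V(x),1)\to L'(\rho z')>W'(z')$ as $x\to z'+$, and \eqref{fatou} would contradict $V\le W$. This proves (a). If $V(z-)<W(z)$, the forward solution extends beyond $z$. Then $q=0$ on $[0,X]\cap[0,z+h]$ for some $h>0$, which is impossible when $q(X)>0$. Hence $V(z-)=W(z)$, proving (b).

Let $\mu=0$. A forward solution with $p\equiv1$ has slope $F<W'$ for $x<1/\rho$, so it never meets $W$. Thus \eqref{below} would imply $q(X)=0$. If $q(X)>0$, we conclude that $V=W$ on $]0,\min\{z,1/\rho\}[$. Since $V$ is bounded, (b) follows.

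\step{5} It remains to prove (d). Call $(V_+,p_+)$ the right limit of $(V,p)$ at $z$ if $z<X$, and its value at $X$ if $z=X$. We choose intervals $I_n=[x_n^-,x_n^+]$ shrinking to $z$, as follows.

Since $S_z'$ is bounded, the mean value theorem applied to $V_n+q_n$ and a diagonal argument give points $x_n^-\to z$ at which $(V_n,q_n)\to(W(z),0)$ and $\xi_n+w_n$ is bounded. If $z=X$, let $x_n^+=X$. If $z<X$, by (c) and the boundedness of $F$ we can choose $x_n^+\to z$ at which $(V_n,p_n)\to(V_+,p_+)$, $\xi_n$ is bounded, and
\begin{equation}\label{Omplus}
\Omega_n(x_n^+)\to0 .
\end{equation}
For $\delta\ge0$ define
\[
R_\delta(s)\doteq\int_0^s\frac{1-\delta-m(z,1-t)}{1-t}\,dt=\big[1-\delta-m(z,M(1-s))\big]\ln\frac1{1-s}.
\]
Since $u_n<1$, we have $\Omega_n'\le\Lambda+(1-m(x,p_n))w_n/p_n$. Integrating over $I_n$ gives $R_0(q_+)\ge0$. Hence $m(z,M(p_+))\le1$; when $q_+=0$ this follows instead from $\rho z<1$. Since $V_+\ge W(z)$, we obtain $\Phi(z,V_+,p_+)\ge0$.

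\step{6} Assume now that $z<X$ and, by contradiction, that $\Phi(z,V_+,p_+)>0$. Then $V_+>W(z)$, so that $\max_{I_n}Y_n\to\infty$. The maximum is attained in the interior, where $N_n=0$. At that point $m=(rV_n+\ell(\eta_n))/\eta_n$, with $\eta_n=\xi_n/p_n\to\infty$. Therefore $m(z,\hat p)=1$ for some $\hat p\in[p_+,1]$. Since $m(z,1)<1$, this forces
\[
k>0,\qquad q_+>0,\qquad\Lambda z>1 .
\]
In particular $H_p(z,\xi,p)\le0$ for all $\xi\ge0$, by \eqref{Hid}. By Lemma~\ref{l:mon} we have $w_n>0$, so $q_n$ can serve as the independent variable.

Let $K$ be larger than $\sup_nY_n(x_n^-)$ and $z^2L'(\rho z)$, and such that $L(U(K/X^2))\ge r\bar B$. Call $a_n$ the first point of $I_n$ where $Y_n=K$. We claim that
\begin{equation}\label{early}
q_n(a_n)\to0 .
\end{equation}
Take $K'>K$. Let $a_n''$ be the first point of $I_n$ where $Y_n=K'$, and let $a_n'\ge a_n$ be the last point before $a_n''$ where $Y_n=K$. Note that $V_n\to W(z)$ uniformly on $[x_n^-,a_n'']$. Consider any subsequence along which $q_n(a_n')$ has a limit $\bar q$.

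Let $y_n\in[x_n^-,a_n']$ be points at which $(\xi_n,p_n)\to(\xi_0,p_0)$, with $p_0<1$. Put $\xi_2\doteq\min\{\xi_0,K/z^2\}$. If $\xi_2<\xi<K'/z^2$, then $Y_n$ crosses the level $z^2\xi$ upward somewhere in $[y_n,a_n'']$. At the crossing, $N_n\ge0$ and $p_n\le p_n(y_n)$. Passing to the limit and using $H_p\le0$, we get
\[
H(z,\xi,p_0)\le rW(z)\qquad\text{for all }\xi\in[\xi_2,K'/z^2].
\]
On the other hand, at $\xi_1\doteq p_0L'(\rho z)<K/z^2$ one has
\begin{equation}\label{xi1}
H(z,\xi_1,p_0)=rW(z)+kzq_0L'(\rho z).
\end{equation}
Hence $\xi_1<\xi_2$. By concavity,
\[
H_\xi(z,\xi_0,p_0)\le H_\xi(z,\xi_2,p_0)\le-c_Kq_0,\qquad c_K\doteq kz^3L'(\rho z)/K .
\]
Since $d\Omega_n/dq\ge-b_n$ and $b_n$ is bounded, Fatou's lemma gives $\liminf\Omega_n(a_n')\ge c_K\bar q^2/2$.

On $[a_n',a_n'']$ we have $L(u_n)\ge rV_n$. Thus \eqref{S2} implies
\[
(\ln Y_n)'\le-\frac{b_n}{\ve_nx^2}\le(\ln\Omega_n)' .
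\]
By \eqref{Om} it follows that $\Omega_n(a_n')\le C_0K/K'$. Therefore $\limsup q_n(a_n)^2\le2C_0K/(c_KK')$. Letting $K'\to\infty$ proves \eqref{early}.

\step{7} By assumption $R_0(q_+)>0$. Fix $\delta>0$ such that $R_\delta(q_+)>0$. Since $\Lambda z>1$, the function $R_\delta$ is concave. It is thus positive on $]0,q_+]$ and increasing near $0$, so that
\[
C_1\doteq\int_0^{q_+}\frac{2\max\{-R_\delta',0\}}{R_\delta}\,ds<\infty .
\]
Choose $K_1$ such that $\ell(\eta)\ge(1-\delta/2)\eta$ for $\eta\ge K_1/X^2$. For large $n$, at points of $I_n$ where $Y_n\ge K_1$, we have
\[
\frac{d\Omega_n}{dq}\ge R_\delta'(q),\qquad\frac{d\ln Y_n}{dq}=\frac{N_n}{\xi_n\Omega_n}\ge\frac{R_\delta'(q)}{\Omega_n}.
\]
Apply \eqref{early} with $K>K_1e^{C_1+1}$. Starting from $a_n$, and as long as $Y_n\ge K_1$, the first inequality gives $\Omega_n\ge R_\delta(q)-o(1)$. In particular $\Omega_n\ge R_\delta/2$ wherever $R_\delta'<0$. The second inequality then gives
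\[
\ln Y_n\ge\ln K-C_1-o(1)>\ln K_1 .
\]
Hence these estimates persist up to $x_n^+$. We obtain $\liminf\Omega_n(x_n^+)\ge R_\delta(q_+)>0$, contradicting \eqref{Omplus}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, (i) and (ii)]
\leavevmode
\step{1} By Lemma~\ref{l:mon} and Helly's theorem, a subsequence satisfies the assumptions of Proposition~\ref{p:lim} with $X=x^*$ and $q(X)=1-\theta>0$. If $z<x^*$, part (c) shows that $z\ge x_\flat$ and $(V,p)=(V_B,p_B)$ on $]z,x^*]$. If $z>0$, part (d) gives $z\in\cZ$. If $z=0$, then $x_\flat=0\in\cZ$. Together with (b), this identifies the limit. The convergence is uniform away from $z$, since the functions are monotone and the limit is continuous there. This proves (i).

\step{2} Let $\mu=0$, and suppose that $z<z'$ both lie in $\cZ$. The second entry in $\varphi$ is strictly decreasing, hence positive at $z$. Thus $V_B(z)=W(z)$. Put $\eta\doteq V_B'/p_B$. Differentiating the identity $rV_B=m\eta-\ell(\eta)$ gives
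\[
(m-U(\eta))\,\eta'=-\eta\,(\Lambda q_B+kxq_B')<0,
\]
so $\eta$ is strictly decreasing. Moreover $\eta(z+)\le L'(\rho z)$. This follows from the identity \eqref{xi1} if $z>0$, and from $U(\eta)<m\to0$ if $z=0$. Hence $V_B'<L'(\rho z)\le W'$ on $]z,z']$, and $\varphi(z')<0$, a contradiction. Thus $\cZ$ is a single point. It is attained, by (i) and \cite[Theorem~3.1]{BMNP}.
\end{proof}

\section{Existence of equilibria near the profiles}

In this section $\mu>0$, and hence $k>0$. Equilibria will be found by shooting from the region of small debt, where no payments are made. Set
\[
d(q)\doteq\frac\Lambda{1-q}-k,\qquad c_0\doteq\frac{\rho L'(0)}{2\Lambda}.
\]
Fix $\alpha_0\in\,]0,1/2]$ such that $d(\alpha_0)\le r-\mu/2$, and assume $\sigma^2<\mu/2$.

\begin{lemma}\label{l:shoot}
Let $a>0$. For $0<v\le c_0a$ and $0\le\alpha\le\alpha_0$, the system \eqref{S} has a solution on $]0,a]$ with $V,q$ nondecreasing and
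\[
V(0+)=q(0+)=0,\qquad V(a)=v,\qquad q(a)=\alpha,\qquad q(x)\ge\alpha(x/a)^{\Lambda/\rho}.
\]
Its derivatives at $a$ depend continuously on $(v,\alpha)$. Moreover $(a,v,1-\alpha)\in\cO$ and, uniformly in $(v,\alpha)$ as $\ve\to0$,
\[
V'(a)=F(a,v,1-\alpha)+O(\ve),\qquad q'(a)=O(1).
\]
\end{lemma}

\begin{proof}
Let $g_1=xV'/V$, $g_2=xq'/q$, and denote by a dot the derivative in $s=\ln x$. When $u=0$, the system \eqref{S} becomes
\[
\dot q=g_2q,\qquad\ve\dot g_i=\kappa_i-d(q)g_i-\ve(g_i^2+g_i),\qquad\kappa_1=r,\quad\kappa_2=\Lambda .
\]
For $0\le q\le\alpha_0$, one has $\dot g_i>0$ at $g_i=1$ and $\dot g_i<0$ at $g_i=\Lambda/\rho$. Hence there is a rest point with $q=0$ and $1<g_i<\Lambda/\rho$. It is hyperbolic, with stable subspace $\{q=0\}$ and one unstable direction. Until $q$ reaches $\alpha_0$, the branch of its unstable manifold with $q\ge0$ is a continuous graph $g_i=G_i(q)\in[1,\Lambda/\rho]$.

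Take the orbit on this graph with $q=\alpha$ at $x=a$, and define $V$ by $\dot V=g_1V$, $V(a)=v$. Then $V\le c_0x$, so that $V'/p\le2c_0\Lambda/\rho=L'(0)$. Thus $u=0$, and we have a solution of \eqref{S}. Finally, $e\doteq g_1-r/d(q)$ is bounded as $s\to-\infty$ and satisfies $\ve\dot e=-d(q)e+O(\ve)$. Hence $e=O(\ve)$. This completes the proof, because $\xi=rv/(a\,d(\alpha))$ is a root of $H(a,\xi,1-\alpha)=rv$ at which $u=0$ and $H_\xi>0$.
\end{proof}

To continue these solutions to all $x>a$, we replace $p$ by $\max\{p,\theta/2\}$ in $H$ and $H_\xi$. The modified system is locally Lipschitz with linear growth. Its solutions are global and depend continuously on $(v,\alpha)$, and $V,q$ remain nondecreasing. If $q(y)\le1-\theta/2$, they solve the original system on $]0,y]$.

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
\leavevmode
\step{1} In case (a) we have $x_\flat=0$. Choose $a$ such that $V_B(a)<c_0a$ and $q_B(a)<\alpha_0$. Let $(v,\alpha)$ range over a small closed disc centered at $(V_B(a),q_B(a))$. By Lemmas~\ref{l:track} and~\ref{l:shoot}, as $\ve\to0$ the maps $(v,\alpha)\mapsto(V,q)(x^*)$ converge uniformly to the flow of \eqref{R}. This flow is a homeomorphism taking the center to $(B,1-\theta)$. By the stability of the Brouwer degree, for small $\ve$ the point $(B,1-\theta)$ has a preimage, and these preimages converge to the center. We thus obtain equilibria. By (i) and the lower bound on $q$ in Lemma~\ref{l:shoot}, they converge to the profile with $z=0$.

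\step{2} In cases (b) and (c), call $z_0$ the given point. Then $\rho z_0<1$, $V_B(z_0)\ge W(z_0)$ and $q_B(z_0)>0$. Fix a small $h>0$.

In case (b), let $y\doteq z_0+h$, and choose $z_1<z_2$ in $]z_0-h,z_0+h[$ with $\varphi(z_1)\varphi(z_2)<0$. In case (c), let $y\doteq x^*$, $z_1\doteq x^*-h/2$ and $z_2\doteq x^*+h/2$.

By \eqref{Sz} there is $a<z_0-h$ such that $S_z(a)\le c_0a$ for all $z\in[z_1,z_2]$. Choose $\alpha_1\in\,]0,\alpha_0]$ so small that, for every $(z,\alpha)$ in the rectangle
\[
Q\doteq[z_1,z_2]\times[0,\alpha_1],
\]
the solution of \eqref{R} with $(V,q)(a)=(S_z(a),\alpha)$ reaches $x=z_0-h$ with $V\le W(z_0)$ and $q\le h$. For $(z,\alpha)\in Q$, take the solution of Lemma~\ref{l:shoot} with $v=S_z(a)$, and define
\[
T_\ve(z,\alpha)\doteq(V(y),q(y)),\qquad P\doteq(V_B(y),q_B(y)),\qquad\pi(V,q)\doteq q+\delta V,\qquad\delta\doteq\frac\theta{4B}.
\]
Note that $\pi(P)<1-\theta/2$.

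\step{3} Let $\ve_n\to0$ and $(\zeta_n,\alpha_n')\to(z,\alpha)$ in $Q$, and write $T_n=T_{\ve_n}(\zeta_n,\alpha_n')$. We record two properties.

\smallskip\noindent
\textbf{(P1)} \emph{If $\alpha>0$, or if $z>y$, then $\limsup\pi(T_n)\le\pi(P)-q_B(z_0)/2$.}
\smallskip

Indeed, let $\alpha>0$. By Lemma~\ref{l:red}, the reduced solution of step 2 continues from $z_0-h$ to $y$, and its increments there are uniformly small with $h$. The claim follows from Lemma~\ref{l:track}, because $\pi(P)\ge q_B(z_0)+\delta W(z_0)$. If $\alpha=0$ and $z>y$, we are in case (c), and $T_n\to(S_z(x^*),0)$ with $S_z(x^*)<W(z_0)$.

\smallskip\noindent
\textbf{(P2)} \emph{Let $\alpha=0$ and $z<y$, and let $T_n$ converge to a point with $q<1-\theta/2$. Then this point is the value at $y$ of a solution of \eqref{R} on $]z,y]$, with $q>0$ and $\Phi(z,V(z+),p(z+))=0$. Along a subsequence, the data at $y$ satisfy the assumptions of Lemma~\ref{l:track}.}
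\smallskip

Indeed, Proposition~\ref{p:lim} applies to a subsequence, with $X=y$. By Lemma~\ref{l:track}, the limit satisfies $(V,q)=(S_z,0)$ on $[a,z[$. Thus $V(z)\ge W(z)$, and part (a) of the proposition forces $q>0$ on $]z,y]$. Parts (c) and (d) give the rest.

When $\alpha=0$ we have $q\equiv0$ for every $\ve$. Hence (P2) also shows that
\begin{equation}\label{bottom}
\pi(T_\ve(z,0))\to+\infty\quad\text{as }\ve\to0,\quad\text{locally uniformly for }z<y .
\end{equation}

\step{4} Let $z=z_i$, with $i=1,2$ in case (b) and $i=1$ in case (c). Suppose that $\pi(T_n)\to\pi(P)$. Along a subsequence, $T_n\to P+t\,(1,-\delta)$ for some $t$, and $\alpha=0$ by (P1). We claim that, if $h$ was chosen small enough, then
\begin{equation}\label{sign}
t\,\varphi(z_i)<0\quad\text{in case (b)},\qquad\qquad t<0\quad\text{in case (c)}.
\end{equation}
The possible values of $t$ are bounded. By (P2) and Lemma~\ref{l:red}(ii), any limit $\bar t$ of such values as $h\to0$ satisfies
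\[
\Phi\big(z_0,V_B(z_0)+\bar t,\ p_B(z_0)+\delta\bar t\,\big)=0 .
\]
The left hand side is strictly increasing in $\bar t$, and equals $\varphi(z_0)$ at $\bar t=0$. In case (c) this gives $\bar t<0$, proving the claim.

In case (b) it gives $\bar t=0$. For small $h$, the solution in (P2) and $(V_B,p_B)$ therefore stay, on $]z_i,y]$, in a fixed neighborhood of $(z_0,V_B(z_0),p_B(z_0))$ where \eqref{R} is Lipschitz. Hence
\[
(V,p)(z_i+)-(V_B,p_B)(z_i)=t\,\big[(1,\delta)+O(h)\big].
\]
Since $\Phi$ is nondecreasing in $V$ and in $p$, the inequality $t\ge0$ implies $\varphi(z_i)\le0$, and $t\le0$ implies $\varphi(z_i)\ge0$. As $\varphi(z_i)\ne0$, this proves \eqref{sign}.

\step{5} In case (b), the boundary condition must be moved from $x^*$ to $y$. Let $\Psi$ be the flow of \eqref{R} from $y$ to $x^*$, in the variables $(V,q)$. It is a homeomorphism near $P$, with $\Psi(P)=(B,1-\theta)$. Let $\chi$ be a continuous cutoff function, equal to $1$ near $P$ and supported in a small closed disc $\mathcal N$. By (P1), (P2) and Lemma~\ref{l:track}, we have $(V,q)(x^*)-\Psi(T_\ve)\to0$, uniformly on $T_\ve^{-1}(\mathcal N)$. For small $\ve$, the map
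\[
\widetilde T_\ve\doteq T_\ve+\chi(T_\ve)\big[\Psi^{-1}\big((V,q)(x^*)\big)-T_\ve\big]
\]
is thus well defined and continuous on $Q$, and $\widetilde T_\ve-T_\ve\to0$ uniformly. In case (c), let $\widetilde T_\ve\doteq T_\ve$. In both cases, for small $\ve$, the identity $\widetilde T_\ve=P$ implies $(V,q)(x^*)=(B,1-\theta)$.

\step{6} Let $f_1\doteq\pi(\widetilde T_\ve-P)$, and let $f_2$ be the first component of $\widetilde T_\ve-P$. For small $\ve$, by (P1), \eqref{bottom} and \eqref{sign}, the following holds on $\partial Q$.

In case (b), $f_1>0$ on the side $\alpha=0$, and $f_1<0$ on the side $\alpha=\alpha_1$. On the side $z=z_i$, the equality $f_1=0$ implies $f_2\,\varphi(z_i)<0$.

In case (c), $f_1>0$ at $(z_1,0)$, and $f_1<0$ on the sides $\alpha=\alpha_1$ and $z=z_2$. On the side $z=z_1$, the equality $f_1=0$ implies $f_2<0$. On the side $\alpha=0$, where $q\equiv0$, it implies $f_2>0$.

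In both cases, the corners $(z_1,0)$ and $(z_2,\alpha_1)$ split $\partial Q$ into two arcs. Their images under $(f_1,f_2)$ run from $\{f_1>0\}$ to $\{f_1<0\}$, and meet the axis $f_1=0$ only on opposite sides of the origin. The winding number is therefore $\pm1$, and $(f_1,f_2)$ vanishes somewhere in $Q$. This yields an equilibrium for every small $\ve$.

By (P1), the parameters $\alpha$ of these equilibria tend to $0$. Hence $q\to0$ on $[0,z_1[$, while $q(y)\to q_B(y)>0$. By (i), all their limits are profiles $(V^z,p^z)$ with $|z-z_0|\le h$. These profiles depend continuously on $z$ in $L^1$. Letting $h\to0$ slowly with $\ve$, we obtain equilibria converging to $(V^{z_0},p^{z_0})$ in $L^1$. By monotonicity, the convergence is uniform away from $z_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iv)]
Suppose there are two distinct equilibria for each term of a sequence $\sigma_n\to0$. Both converge to $(V_B,p_B)$, and we may assume that Proposition~\ref{p:lim}(c) holds for both, with $z=0$. Choose $a$ such that $V_B(a)<c_0a$ and $q_B(a)<\alpha_0$. Let $n$ be large.

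\step{1} For either equilibrium, on $]0,a]$ we have $2\ve c_0x+H(x,c_0,p)<rc_0x$. The maximum principle gives $V\le c_0x$. At a point where $V'=L'(0)/2$ we then have $H\ge\rho xL'(0)/2\ge rV$, and hence $V''<0$. Since $V'\le c_0<L'(0)/2$ at points arbitrarily close to $0$, it follows that $V'<L'(0)/2$ and $u=0$ on $]0,a]$.

In the variable $s=\ln x$, the second equation becomes $\ve(\ddot q+\dot q)=\Lambda q-d(q)\dot q$. As $\liminf_{s\to-\infty}\dot q=0$, this implies $\dot q\le\Lambda/\rho$. Using Proposition~\ref{p:lim}(c) on $[a,x^*]$, we see that $V'$ and $\dot q$ are bounded on all of $]0,x^*]$. Moreover, $H_\xi\ge cx$ along the segments joining the values of $(V',p)$ for the two equilibria. All constants are independent of $n$.

\step{2} Let $v$ and $\psi$ be the differences of the two functions $V$ and of the two functions $q$. They satisfy
\[
\ve\ddot v=-A_1\dot v+O(|v|+|\psi|),\qquad\ve\ddot\psi=-A_2\dot\psi+O(|\psi|+|\dot v|),\qquad A_1,A_2\ge c .
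\]
Put $E_0\doteq|v|+|\psi|$ and $E_1\doteq|\dot v|+\kappa|\dot\psi|$, with $\kappa>0$ small and fixed. Then $\ve\dot E_1\le-c'E_1+CE_0$ and $|\dot E_0|\le E_1/\kappa$ a.e., for some $c'>0$. For small $\ve$, the function $E\doteq E_1-(2C/c')E_0$ thus satisfies $\ve\dot E\le-c'E/2$. Since $E$ is bounded as $s\to-\infty$, we get $E\le0$. At $x^*$ we have $E_0=0$, and hence $E_1=0$. The two equilibria have the same Cauchy data at $x^*$, a contradiction.
\end{proof}

\section{Dependence on the bankruptcy data}

Where $q>0$, we can use the time $t=\Lambda^{-1}\ln q$ as the independent variable, and the market value $D\doteq px$ of the debt as an unknown. By \eqref{Hid}, the system \eqref{R} becomes
\begin{equation}\label{time}
\frac{dD}{dt}=\rho D-u,\qquad\frac{dV}{dt}=rV-L(u).
\end{equation}
Here $u=U(\eta)$, where $\eta=F/p$ solves $rV=m\eta-\ell(\eta)$, and $m=d(q)D$ with $d(q)=\Lambda/(1-q)-k$.

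\begin{proof}[Proof of Theorem~\ref{main}(v)]
By (ii) we may assume $\mu>0$. Clearly $\varphi(x^*)\ne0$ for a.e.\ $(x^*,B)$.

\step{1} Let $z\in\,]x_\flat,x^*[$ be a zero of $\varphi$. The second entry in $\varphi$ has negative derivative. Hence $\varphi$ is $\mathcal C^1$ near $z$ with $\varphi'(z)\ne0$, unless the orbit passes at $x=z$ through one of the sets
\[
\{V=W(x),\ m(x,M(p))=1\},\qquad\{V=W(x),\ F(x,V,p)=W'(x)\}.
\]
Within $\cO\cap\{p<1\}$, both sets are locally $\mathcal C^1$ curves. The first is parametrized by $p$. On the second, $H(x,W'(x),p)=rW(x)$ and $H_p\ne0$, because $u<m\le\Lambda x$. The map which follows an orbit to the plane $p=\theta$ is locally Lipschitz on its open domain. It takes these curves to a null set of data $(x^*,B)$.

\step{2} We claim that the Borel set $\mathcal E$ of data with $x_\flat>0$ and $p_B(x_\flat)=1$ is null. For such data, the solution of \eqref{time} exists as $t\to-\infty$. Moreover
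\[
(D,V)\to(x_\flat,W(x_\flat)),\qquad u\to\rho x_\flat\in\,]0,1[,\qquad m-u\to0+ .
\]
Where $u>0$, the vector field in \eqref{time} is $\mathcal C^1$, with divergence
\[
r+\rho-\frac{\eta\,U'(\eta)\,(r-d(q))}{m-u}.
\]
Along these solutions the divergence tends to $-\infty$, since $r-d(0)=\mu>0$.

Suppose that $\mathcal E$ has positive measure. By Egorov's theorem it has a compact subset of positive measure on which $(D,V)$ converges uniformly, and on which the divergence is negative for all $t\le t_0$. The image of this subset at time $t_0$ has positive area, because the flow is locally bi-Lipschitz. By Liouville's formula, the area does not decrease as $t$ decreases. But as $t\to-\infty$ the images lie in shrinking neighborhoods of a compact arc of the graph of $W$. This contradiction proves the claim.

\step{3} Discard these null sets. If $x_\flat>0$, then $\varphi(x_\flat)>0$ by \eqref{phiflat}. If $x_\flat=0$, then $0\in\cZ$, and $\varphi(x)<0$ for small $x>0$ because $V_B(x)=o(x)$. Thus $\varphi$ has finitely many zeros in $]x_\flat,x^*[$, and changes sign at each of them. Recall that $x^*\in\cZ$ exactly when $\varphi(x^*)>0$. Counting sign changes, we find in both cases that $\#\cZ$ is odd. By (iii), every point of $\cZ$ is attained.
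\end{proof}

We next show that the second entry in \eqref{rule} can be the one which vanishes.

\begin{corollary}\label{c:jump}
Let \textbf{(A)} hold, with $\lambda+\mu>0$ and $\theta x^*<1/(r-\mu)\le x^*$. For all $B$ sufficiently large, $\cZ$ consists of one point $z\in\,]0,x^*[$, and
\[
m\big(z,M(p_B(z))\big)=1,\qquad V_B(z)>W(z).
\]
Hence, as $\sigma\to0$, all equilibria converge to the same profile, whose value function jumps at $z$.
\end{corollary}

\begin{proof}
Since $m(x^*,\theta)>1$, we have $(x^*,B,\theta)\in\cO$. Parametrize the backward solution by $\tau\ge0$, with $q=(1-\theta)e^{-\Lambda\tau}$. By \eqref{time} and $u<1$,
\[
V\ge Be^{-r\tau},\qquad1-\rho D\ge(1-\rho\theta x^*)e^{-\rho\tau}.
\]
Therefore
\[
m=(\rho+\Lambda q/p)D\le(1+Ce^{-\Lambda\tau})(1-ce^{-\rho\tau}),
\]
with $C,c>0$ independent of $B$. Since $\Lambda>\rho$, at some time $\tau_1$ the right hand side takes a value $m_1<1$. If $rBe^{-r\tau_1}>L(m_1)$, the solution cannot remain in $\cO$ up to $\tau_1$. On $[x_\flat,x^*]$ we thus have
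\[
V_B\ge Be^{-r\tau_1},\qquad p_B\le p_1\doteq1-(1-\theta)e^{-\Lambda\tau_1}<1 .
\]
Every $z\in\cZ$ then satisfies $z\le\bar z\doteq(\Lambda-kM(p_1))^{-1}<1/\rho\le x^*$. If also $Be^{-r\tau_1}>W(\bar z)$, the first entry in $\varphi(z)$ is positive, so the second one vanishes. Since this entry is strictly monotone, $z$ is unique.
\end{proof}

In this range $W(x^*)=+\infty$, so \cite[Theorem~4.3]{BMNP} provides a deterministic equilibrium. Its value function is continuous. By Corollary~\ref{c:jump}, it is not a limit of stochastic equilibria.

\begin{corollary}\label{c:many}
Let $r>\mu>0$ and $\lambda\ge0$.
\begin{itemize}
\item[(i)] For every $L$ satisfying \textbf{(A)}, there are $\theta\in\,]0,1[$ and a set of data $(x^*,B)$ of positive measure, each of which has at least three equilibria for all small $\sigma>0$.
\item[(ii)] There are $L$ satisfying \textbf{(A)} and data $x^*,B,\theta$ for which the number of equilibria tends to infinity as $\sigma\to0$.
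\end{itemize}
\end{corollary}

\begin{proof}
\leavevmode
\step{1} We use the explicit solutions with $u=0$ found in \cite[Section~5]{BMNP}. By \eqref{time} they are $D=c_1q^{\rho/\Lambda}$, $rV=Ac_1q^{r/\Lambda}$, with $c_1,A>0$. Setting $f(q)\doteq(1-q)q^{\mu/\Lambda}$, one has
\[
\frac{rV}{x}=Af(q),\qquad\eta=\frac{V'}p=\frac{Af(q)}{\rho+kq}.
\]
Let $(x^*,B)$ be the value of $(x,V)$ at $q=1-\theta$. If $\eta\le L'(0)$ for $q\le1-\theta$, this solution is $(V_B,p_B)$, and $x_\flat=0$. We take $c_1$ so small that $\Lambda x^*<1$. Then $\varphi$ has the sign of $V_B-W$.

\step{2} Let $f$ attain its maximum at $\hat q$. Since $k>0$, we can choose $A$ such that
\[
A\max_{0\le q\le1}\frac{f(q)}{\rho+kq}<L'(0)<\frac{Af(\hat q)}\rho .
\]
Then choose $\theta<1-\hat q$ with $Af(1-\theta)<\rho L'(0)$. The ratio $rW(x)/x$ exceeds $\rho L'(0)$, and tends to this value as $x\to0$. For small $c_1$, the function $\varphi$ is therefore negative for small $x>0$, positive where $q=\hat q$, and negative at $x^*$. Since also $0\in\cZ$, we get $\#\cZ\ge3$. These conditions are open in $(c_1,A)$, hence in $(x^*,B)$. Theorem~\ref{main}(v) gives (i).

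\step{3} For (ii), fix $A$. Take $1-\theta$ so small that $\eta$ and $p\eta$ have positive derivatives for $0<q\le1-\theta$. Then $V''>0$. Since $\rho\eta(x^*)/r<B/x^*$, there are $x'<x''<x^*$ and $\omega>0$ such that
\[
\frac\rho r\,\eta(x^*)<\omega<\frac{V(x')}{x'}<V'(x').
\]
Hence we can choose $W\in\mathcal C^2([0,1/\rho[)$ with $W(0)=0$, $W'(0)=\omega$, $W''>0$ and $W(x)\to\infty$ as $x\to1/\rho$, which coincides with $V$ on $[x',x'']$. Add to $W$ a $\mathcal C^2$-small function, supported in $[x',x'']$, which has infinitely many simple zeros. Then $L(u)\doteq rW(u/\rho)$ satisfies \textbf{(A)} and $L'(0)>\eta(x^*)$, so that $V=V_B$. By Theorem~\ref{main}(iii), infinitely many points of $\cZ$ are attained. Any finite number of them yield distinct equilibria for all small $\sigma$.
\end{proof}

\begin{remark}
It is asserted in \cite[Remark~4.4]{BMNP} that the graphs of $V_B$ and $W$ meet at most once for $x>0$. That argument uses the identity $rW=H(x,W',1)$, which holds only when $\mu=0$. The above examples show that the assertion fails for $\mu>0$.
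\end{remark}

\section{Concluding remarks}

The selection rule has a simple reading. At the edge $z$ of the safe region, the bond price drops from $1$ to $p_+$. Under small noise, such a drop can persist only if the borrower's whole income would suffice to hold the debt at $z$, with bonds priced at the logarithmic mean of $1$ and $p_+$. At an interior point $z$, the value function is continuous if this constraint is slack, and it can jump if the constraint binds.

Three limitations should be noted. All results concern small $\sigma$, and no explicit bound on $\sigma$ is given. For exceptional data, we have not decided whether the points of $\cZ$ not covered by Theorem~\ref{main}(ii)--(iii) are attained. Finally, except in case (iv) of that theorem, we have not shown that only one equilibrium lies near each profile. For almost all data, $\#\cZ$ is thus the exact number of limits, but only a lower bound for the number of equilibria.

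\end{document}
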